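# The Optimal Boundedness Term in Sharp Matrix Empirical Bernstein Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp empirical Bernstein inequalities for the sample mean of i.i.d. symmetric $d\times d$ matrices with eigenvalues in $[0,1]$ have a variance term $\sqrt{2\|\overline V_n\|\log(d/\alpha)/n}$ and a boundedness term of order at least $\log(d/\alpha)/n$. We study the smallest coefficient of $1/n$ that is valid for all distributions and all large $n$. It is $(\frac13+o(1))\sqrt{\log d\,\log(1/\alpha)}$ when $\log\log d\ll\log(1/\alpha)\ll\log d$. For fixed $\alpha$ it is bounded in $d$, and its supremum over $d$ is $\alpha^{-2+o(1)}$ as $\alpha\to0$. If the variance term uses $\log(d/\alpha^\theta)$, a dimension-free coefficient logarithmic in $1/\alpha$ is possible exactly when $\theta\ge3$. With the true variance in place of the sample variance, or under martingale dependence, a coefficient of order $\log d$ is necessary.

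## 1 Introduction

This paper asks how small the second-order term of a variance-adaptive confidence set for a matrix mean can be. We begin with the known bounds.

### 1.1 Background: Variance Terms and Boundedness Terms

Let $X_1,\dots,X_n$ be i.i.d. symmetric $d\times d$ matrices with eigenvalues in $[0,1]$, mean $M$, variance $V=\mathbb E(X_1-M)^2$ and average $\overline X_n$. By the matrix Bennett–Bernstein inequality of Tropp (2012), with probability at least $1-\alpha$,
$$\lambda_{\max}(\overline X_n-M)\le\sqrt{\frac{2\|V\|\log(d/\alpha)}n}+\frac{\log(d/\alpha)}{3n}.\tag{1}$$
The two summands are the *variance term* and the *boundedness term*.

Empirical Bernstein (EB) inequalities replace the unknown $V$ by an estimate. Scalar versions go back to Audibert et al. (2009) and Maurer and Pontil (2009). For matrices and a paired variance estimator $V_n^*$, Wang and Ramdas (2024) obtain the radius
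$$\sqrt{\frac{2\|V_n^*\|\log\frac{nd}{(n-1)\alpha}}n}+O\Big(\frac{\log(nd/\alpha)}n\Big).\tag{2}$$
They call it *sharp* because its first-order term agrees with (1), including the constant.

The $\log d$ in the boundedness term of (1) cannot be removed (Section 6.2). One might expect the same of (2), since (2) uses less information. However, the norm of the sample variance is a maximum over directions, and the large summands that create the boundedness term also increase this maximum. Much of the boundedness term turns out to be paid for already.

### 1.2 Our Contributions: Matching Upper and Lower Bounds

Let $\overline V_n=\frac1n\sum_i(X_i-\overline X_n)^2$. For $\theta\ge1$, define $r_\theta(d,\alpha)$ as the infimum of the numbers $r$ such that, for all sufficiently large $n$,
$$\sup\ \mathbb P\left(\lambda_{\max}(\overline X_n-M)>\sqrt{\frac{2\|\overline V_n\|\log(d/\alpha^\theta)}n}+\frac rn\right)\le\alpha.\tag{3}$$
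The supremum is over all i.i.d. laws as above. The sharp case is $\theta=1$. Put
$$c(\theta)=\Big(\frac13-\sqrt{\frac{\theta-1}{18}}\Big)_+,$$
so that $c(1)=1/3$ and $c$ vanishes exactly on $[3,\infty)$.

**Proposition 1.1** (Theorem 5.3, shortened). *Fix $\theta\in[1,3]$. If $\alpha\to0$ and $\log(1/\alpha)=o(\log d)$, then*
$$r_\theta(d,\alpha)=\left[c\Big(\theta+\frac{\log\log d}{2\log(1/\alpha)}\Big)+o(1)\right]\sqrt{\log d\,\log(1/\alpha)}.$$
*Also, $\sup_dr_\theta(d,\alpha)=\alpha^{\theta-3+o(1)}$ as $\alpha\to0$, and $r_3(d,\alpha)\le8\log(6/\alpha)$ for all $d$ and $\alpha$.*

One could ask of (3) that it be sharp, that $r$ be free of $d$, and that $r$ be logarithmic in $1/\alpha$. Any two of these are possible, but not all three:

| Property given up | Logarithm in the variance term | Attainable $r$ |
|---|---|---|
| Freedom from $d$ | $\log(d/\alpha)$ | $\frac13\sqrt{\log d\,\log(1/\alpha)}+O(\log(6/\alpha))$ |
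| Logarithmic growth in $1/\alpha$ | $\log(d/\alpha)$ | $\alpha^{-2+o(1)}$ |
| Sharpness | $\log(d/\alpha^3)$ | $O(\log(6/\alpha))$ |

The constant $\frac13$ and the exponents $2$ and $3$ are all optimal. The upper bounds come from self-normalized inequalities that hold at every sample size (Sections 3 and 4). The lower bounds come from one family of diagonal matrices (Section 5).

## 2 Preliminaries

**Notation.** Let $\mathcal S_d^{[0,1]}$ be the set of real symmetric $d\times d$ matrices with eigenvalues in $[0,1]$, and let $\|\cdot\|$ be the spectral norm. In Sections 2–4, $X_1,\dots,X_n\in\mathcal S_d^{[0,1]}$ are independent with common mean $M$, and $\alpha\in(0,1)$. We write
$$Z_i=X_i-M,\quad S=\sum_iZ_i,\quad\Lambda=\lambda_{\max}(S),\quad W=\Big\|\sum_iZ_i^2\Big\|,\quad w=\mathbb EW,$$
$$L=\log d,\quad\ell=\log(1/\alpha),\quad h=\log(6/\alpha),\quad A=\sqrt{2(L+\theta\ell)}.$$

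**Matrix entropy.** For $F,G\succeq0$ let $D(F\|G)=\operatorname{tr}(F\log F-F\log G-F+G)$. This function is nonnegative and jointly convex. It does not increase when $F$ and $G$ are replaced by their diagonals in an orthonormal basis (Lindblad, 1974). We refer to the last fact as data processing.

An *$\alpha$-tilt* is a random matrix $R=R(X_1,\dots,X_n)\succeq0$ with $\mathbb E\operatorname{tr}R=1$ and $\operatorname{tr}R\le1/\alpha$. With $\sigma=\mathbb ER$, define
$$\operatorname{Ent}R=\mathbb ED(R\|\sigma)=\mathbb E\operatorname{tr}R\log R-\operatorname{tr}\sigma\log\sigma,\qquad\mu(R)=\mathbb E\operatorname{tr}RS,$$
$$v(R)=\tfrac13\,\mathbb E\operatorname{tr}\Big(R\sum_iZ_i^2\Big)+\tfrac23\,\mathbb E\Big[\operatorname{tr}(R)\operatorname{tr}\Big(\sigma\sum_iZ_i^2\Big)\Big].$$
Let $u$ be a measurably chosen unit top eigenvector of $S$. An event $\mathcal E$ of probability at least $\alpha$ gives the $\alpha$-tilt $R_{\mathcal E}=1_{\mathcal E}\,uu^{\mathsf T}/\mathbb P(\mathcal E)$, which satisfies
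$$\mu(R_{\mathcal E})=\mathbb E[\Lambda\mid\mathcal E],\qquad v(R_{\mathcal E})\le\mathbb E[W\mid\mathcal E].$$
The following superadditivity property is standard.

**Lemma 2.1.** *Every $\alpha$-tilt satisfies $\sum_i\operatorname{Ent}\mathbb E[R\mid X_i]\le\operatorname{Ent}R\le L+\ell$.*

*Proof.* With $F_i=\mathbb E[R\mid X_1,\dots,X_i]$, we have $\operatorname{Ent}R=\sum_i\mathbb ED(F_i\|F_{i-1})$. Given $X_i$, the pair $(F_i,F_{i-1})$ has mean $(\mathbb E[R\mid X_i],\sigma)$. Joint convexity gives the first inequality. The second follows from $\operatorname{tr}R\log R\le\ell\operatorname{tr}R$ and $-\operatorname{tr}\sigma\log\sigma\le L$. ∎

**Self-bounding norms.** The norm of a sum of squares concentrates with no dimension factor. The proof is in Appendix A.1.

**Lemma 2.2.** *Let $U=\|\sum_iB_i\|$ for independent $B_i\in\mathcal S_d^{[0,1]}$, and let $\xi=\sqrt U-\sqrt{\mathbb EU}$. Then $\mathbb P(\xi^2>h)\le\alpha/3$, and $\mathbb E[\xi^2\mid\mathcal E]\le h$ whenever $\mathbb P(\mathcal E)\ge\alpha$.*

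We also use that, for a random variable $Y\ge0$ and a constant $a>0$,
$$\sqrt{\mathbb EY^2}-\mathbb EY\le\min\Big\{\sqrt{\mathbb E(Y-a)^2},\ \frac{\mathbb E(Y-a)^2}{2a}\Big\}.\tag{4}$$
The two bounds follow from $\operatorname{Var}Y\le\mathbb E(Y-a)^2$ and $2a\sqrt{\mathbb EY^2}\le a^2+\mathbb EY^2$.

## 3 First Upper Bound: The Transportation Method

**Theorem 3.1** (Self-normalized matrix inequality). *Let $X_1,\dots,X_n\in\mathcal S_d^{[0,1]}$ be independent with common mean. For all $\theta\in[1,3]$ and $\alpha\in(0,1)$,*
$$\mathbb P\Big(\Lambda>\sqrt{2W\log(d/\alpha^\theta)}+c(\theta)\sqrt{\log d\,\log(1/\alpha)}+8\log(6/\alpha)\Big)\le\alpha.$$

Although $W$ involves $M$, the theorem gives a confidence ball in closed form.

**Corollary 3.2.** *Under the same assumptions, let $K=\log(2d/\alpha^\theta)$ and $g=c(\theta)\sqrt{\ell\log(2d)}+8h$. If $n>2K$, then with probability at least $1-\alpha$,*
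$$\|\overline X_n-M\|\le\sqrt{\frac{2K\|\overline V_n\|}{n-2K}}+\frac g{n-\sqrt{2nK}}.$$

*Proof.* Apply Theorem 3.1 to $\operatorname{diag}(X_i,I-X_i)$ and use
$$\sum_iZ_i^2=n\overline V_n+S^2/n.\tag{5}$$
For $t=\|\overline X_n-M\|$ and $\eta=2K/n$, this gives $t\le\sqrt{\eta(\|\overline V_n\|+t^2)}+g/n$. Solving the quadratic gives $(1-\eta)t\le g/n+\sqrt{\eta g^2/n^2+\eta(1-\eta)\|\overline V_n\|}$. Now use subadditivity of the square root. ∎

To prove the theorem, we bound the mean of $\Lambda$ conditional on the failure event. We separate the entropy spent on changing the law of the sample from the entropy spent on choosing a direction.

Fix an $\alpha$-tilt $R$. Write $\mathbb E[R\mid X_i]=q_i\rho_i$, where $q_i\ge0$ is a scalar and $\operatorname{tr}\rho_i=1$. Take $\rho_i=\sigma$ when $q_i=0$. For a family $f=(f_i(X_i))_{i\le n}$ of scalar functions, put
$$\langle f\rangle=\sum_i\mathbb E\,q_if_i,\qquad|f|_R=\langle f^2\rangle^{1/2}.$$
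The two entropies are $k=\sum_i\mathbb E\,q_i\log q_i$ and $J=\langle D(\rho_i\|\sigma)\rangle$. Lemma 2.1, applied to the $1\times1$ tilt $\operatorname{tr}R$ and then to $R$, gives
$$0\le k\le\ell,\qquad J+k\le\operatorname{Ent}R\le L+\ell.\tag{6}$$

**Lemma 3.3.** *Let $Y_i=Y_i(X_i)$ be symmetric matrices with $\|Y_i\|\le b$. Put $m_i=\operatorname{tr}\sigma Y_i$, $\Delta_i=\operatorname{tr}(\rho_i-\sigma)Y_i$ and*
$$G=\tfrac13\langle\operatorname{tr}\rho_iY_i^2\rangle+\tfrac23\langle\operatorname{tr}\sigma Y_i^2\rangle-|m+\Delta/3|_R^2-\tfrac1{18}|\Delta|_R^2.$$
*Then $G\ge0$, and*
$$\langle\Delta\rangle\le\sqrt{2JG},\qquad\langle m\rangle\le\sum_i\mathbb Em_i+\sqrt{2k}\,|m|_R+bk.$$

*Proof.* Fix $i$ and the value of $X_i$. Let $p_0$ and $p_1$ be the diagonals of $\sigma$ and $\rho_i$ in an eigenbasis of $Y_i$, and let $p_s=(1-s)p_0+sp_1$. Under $p_s$, the eigenvalue of $Y_i$ has variance
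$$H(s)=s\operatorname{tr}\rho_iY_i^2+(1-s)\operatorname{tr}\sigma Y_i^2-(m_i+s\Delta_i)^2.$$
Put $F(s)=\sum_j(p_1(j)-p_0(j))^2/p_s(j)$. Cauchy–Schwarz gives $|\Delta_i|\le\sqrt{F(s)H(s)}$. By Taylor's formula and data processing,
$$\int_0^1(1-s)F(s)\,ds=\mathrm{KL}(p_1\|p_0)\le D(\rho_i\|\sigma).$$
Average over $s$ with density $2(1-s)$, which has mean $1/3$ and variance $1/18$. The average $G_i$ of $H$ is nonnegative and satisfies $\langle G_i\rangle=G$. Cauchy–Schwarz in $s$ gives $|\Delta_i|\le\sqrt{2D(\rho_i\|\sigma)G_i}$. Cauchy–Schwarz for $\langle\cdot\rangle$ then gives the first inequality.

For the second, we use the Gibbs variational inequality
$$\langle f\rangle\le k+\sum_i\log\mathbb Ee^{f_i}.\tag{7}$$
For $\gamma\in(0,1)$ and $x\ge-1$, we have $\log(1+\gamma x)\ge\gamma x-\gamma^2x^2/(2(1-\gamma))$ (cf. Fan et al., 2015). Take $f_i=\log(1+\gamma m_i/b)$ and write $\eta=\gamma/(1-\gamma)$. Then
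$$\langle m\rangle\le\sum_i\mathbb Em_i+bk+\frac{bk}\eta+\frac{\eta|m|_R^2}{2b}.$$
Optimize over $\eta>0$. ∎

**Proposition 3.4** (Transportation inequality). *For every $\alpha$-tilt $R$ and $\theta\in[1,3]$,*
$$\mu(R)\le\sqrt{2v(R)\big(\operatorname{Ent}R+(\theta-1)\ell\big)}+c(\theta)\sqrt{L\ell}+\tfrac43h.$$

*Proof.* Apply Lemma 3.3 with $Y_i=Z_i$ and $b=1$, so that $\mathbb Em_i=0$ and $\mu(R)=\langle m\rangle+\langle\Delta\rangle$. Put $x=|m+\Delta/3|_R$ and $y=|\Delta|_R/\sqrt{18}$. Then $G+x^2+y^2=v(R)$, and
$$|m|_R\le x+\tfrac13|\Delta|_R=x+\sqrt{\theta-1}\,y+c(\theta)|\Delta|_R.$$
Hence
$$\begin{aligned}\mu(R)&\le\sqrt{2JG}+\sqrt{2k}\,x+\sqrt{2(\theta-1)k}\,y+c(\theta)\sqrt{2k}\,|\Delta|_R+k\\&\le\sqrt{2v(R)(J+\theta k)}+c(\theta)\sqrt{2k}\,|\Delta|_R+k.\end{aligned}$$
By (6), $J+\theta k\le\operatorname{Ent}R+(\theta-1)\ell$.

It remains to bound $\Delta_i=\operatorname{tr}(\rho_i-\sigma)X_i-\operatorname{tr}(\rho_i-\sigma)M$. Since $X_i\in\mathcal S_d^{[0,1]}$, data processing and Pinsker's inequality show that the first part has $|\cdot|_R$-norm at most $\sqrt{J/2}$. For the second part, consider the $2\times2$ tilt $\operatorname{diag}(\operatorname{tr}RM,\operatorname{tr}R(I-M))$. It has the same $q_i$ and $k$ as $R$. Pinsker's inequality and (6) in dimension $2$ bound the norm of the second part by $\sqrt{(\log2+\ell-k)/2}$. Therefore
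$$c(\theta)\sqrt{2k}\,|\Delta|_R\le c(\theta)\sqrt k\big(\sqrt L+2\sqrt{h-k}\big)\le c(\theta)\sqrt{L\ell}+h/3.$$
Finally, $k\le h$. ∎

*Proof of Theorem 3.1.* Suppose first that $A\le6\sqrt h$ or $A\le12\sqrt w$. If the failure event $\mathcal E$ had probability above $\alpha$, Proposition 3.4 for $R_{\mathcal E}$ would give
$$\mathbb E[\Lambda\mid\mathcal E]\le A\sqrt{\mathbb E[W\mid\mathcal E]}+c(\theta)\sqrt{L\ell}+\tfrac43h.$$
By Lemma 2.2 and (4), the first term is at most $A\,\mathbb E[\sqrt W\mid\mathcal E]+6h$. Since $6+\frac43<8$, this contradicts the definition of $\mathcal E$. The remaining case requires spectral truncation and is treated in Appendix A.2. ∎

## 4 Second Upper Bound: Resampling

Chernoff bounds lose a factor of order $1/x$ at $x$ standard deviations (Talagrand, 1995). Here $x\approx\sqrt{2\log d}$, so recovering this factor saves $\frac12\log\log d$ in entropy. The saving can pay for the use of a larger $\theta$ in Proposition 3.4.

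**Theorem 4.1.** *For every $\delta\in(0,1]$ there is a constant $C_\delta$ with the following property. Under the assumptions of Theorem 3.1, for all $1\le\theta\le\theta'\le3$ and $\alpha\in(0,1)$,*
$$\mathbb P\Big(\Lambda>\sqrt{2W\log(d/\alpha^\theta)}+c(\theta')\sqrt{\log d\,\log(6/\alpha)}+C_\delta\,\alpha^{\theta-\theta'-\delta}\Big)\le\alpha.$$

With $\theta=1$ and $\theta'=3$, the variance term is sharp and the remainder $C_\delta\alpha^{-2-\delta}$ is free of $d$.

*Proof sketch.* Start from the tilt of the failure event and redraw a small fraction of the sample. This lowers $\mu(R)$, and it lowers $\operatorname{Ent}R$ at least as fast as Proposition 3.4 would predict. Now choose the fraction at random. Since $\Lambda$ is confined to a narrow window, the fraction can be estimated by measuring $S$, and the mixed tilt loses additional entropy. Repeating this on several scales removes more entropy than Proposition 3.4 allows. Appendix A.3 gives the complete argument. ∎

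## 5 Matching Lower Bound: Missing Data

**Example 5.1.** Fix $\nu>0$ and $p<1/2$. With probability $\nu/n$, observation $i$ is *present*, and $X_i$ is diagonal with independent $\mathrm{Bernoulli}(p)$ entries. Otherwise $X_i=I/2$. Let $N$ be the number of present observations, and let $B_j$ be the number of ones in position $j$. Then
$$n\overline V_n\preceq\sum_i(X_i-I/2)^2=\frac N4I,\qquad S_{jj}=(B_j-Np)+(\nu-N)\Big(\frac12-p\Big).\tag{8}$$

A shortage of present observations raises every $S_{jj}$ and lowers the variance bound in every direction. Selecting the largest $B_j$ leaves that bound unchanged.

**Proposition 5.2.** *Let $\theta\ge1$. Suppose that $\alpha\to0$, $\ell/L\to0$ and $(\log L)/(2\ell)\to\gamma$, where $\theta+\gamma<3$. Then $\liminf r_\theta(d,\alpha)/\sqrt{L\ell}\ge c(\theta+\gamma)$.*

*Proof.* Fix $z\in(0,1)$, and set
$$x=\sqrt{18(\theta+\gamma-z^2)},\quad y=z+\frac x3,\quad\varepsilon=\sqrt{\frac\ell L},\quad\nu=\frac{2L}{x^2\varepsilon^2},\quad p=\frac{1-y\varepsilon}2.$$
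For each $(d,\alpha)$ we let $n\to\infty$, so that $N$ converges in law to $\mathrm{Poisson}(\nu)$. The $o(1)$ terms below refer to the limit in $(d,\alpha)$.

*The number of present observations.* Let $\mathcal N$ be the set of integers $N$ with $0\le\nu-N-z\sqrt{2\ell\nu}\le\sqrt\nu$. All of them equal $\nu(1+o(1))$. By Stirling's formula, each has Poisson probability at least $\exp(-(\nu-N)^2/(2N))/(e\sqrt N)$. Thus $\mathcal N$ has Poisson probability at least $e^{-(z^2+o(1))\ell}$, which eventually exceeds $3\alpha$. The estimates below are conditional on $N$ and uniform over $N\in\mathcal N$.

*The largest coordinate.* For $0\le a=O(\varepsilon)$, the binary relative entropy satisfies
$$\mathrm{kl}\Big(p+\frac a2,p\Big)=\int_0^a\frac{(a-s)\,ds}{1-(y\varepsilon-s)^2}=\frac{a^2}2\Big(1+y^2\varepsilon^2-\frac{2y\varepsilon a}3+\frac{a^2}6+O(\varepsilon^4)\Big).$$
Put $L'=L-\frac12\log L-\sqrt\ell=L(1-(\gamma+o(1))\varepsilon^2)$. Choose $a>0$ with $N\,\mathrm{kl}(p+a/2,p)=L'$. Then $a=x\varepsilon(1+o(1))$, and
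$$\frac{Na}2=\sqrt{\frac{NL}2}\Big[1-\frac{\varepsilon^2}2\Big(\gamma+y^2-\frac{2xy}3+\frac{x^2}6+o(1)\Big)\Big].$$
By Stirling's formula, each integer in $[Np+Na/2-1/\varepsilon,\ Np+Na/2]$ has $\mathrm{Binomial}(N,p)$ probability at least $e^{-L'}/\sqrt{2N}$. Hence
$$d\,\mathbb P(B_1-Np\ge Na/2-1/\varepsilon\mid N)\ge(x/2+o(1))\,e^{\sqrt\ell}\to\infty.$$
The $B_j$ are conditionally independent. So some $j$ has $B_j-Np\ge Na/2-1/\varepsilon$ with conditional probability at least $1/2$.

*The excess over the variance term.* We have
$$(\nu-N)\Big(\frac12-p\Big)\ge yz\varepsilon^2\sqrt{\frac{NL}2},\qquad\sqrt{2n\|\overline V_n\|(L+\theta\ell)}\le\sqrt{\frac{NL}2}\Big(1+\frac{\theta\varepsilon^2}2\Big).$$
Also $\varepsilon^2\sqrt{NL/2}=(1+o(1))\sqrt{L\ell}/x$ and $1/\varepsilon=o(\sqrt{L\ell})$. By (8), for all large $n$, with probability greater than $\alpha$,
$$\begin{aligned}\frac{\Lambda-\sqrt{2n\|\overline V_n\|(L+\theta\ell)}}{\sqrt{L\ell}}&\ge\frac1x\Big(yz-\frac{\theta+\gamma+y^2}2+\frac{xy}3-\frac{x^2}{12}\Big)-o(1)\\&=\frac z3-\sqrt{\frac{\theta+\gamma-z^2}{18}}-o(1).\end{aligned}$$
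Let $z\uparrow1$. ∎

**Theorem 5.3** (The optimal boundedness term). *Fix $\theta\in[1,3]$.*

*(a) For all $d\ge1$ and $\alpha\in(0,1)$, $\ \ell\le r_\theta(d,\alpha)\le c(\theta)\sqrt{L\ell}+8h$.*

*(b) If $\alpha\to0$ and $\ell/L\to0$, then $r_\theta(d,\alpha)=\big[c\big(\theta+\frac{\log L}{2\ell}\big)+o(1)\big]\sqrt{L\ell}$.*

*(c) $\sup_dr_\theta(d,\alpha)$ is finite for every $\alpha$, and equals $\alpha^{\theta-3+o(1)}$ as $\alpha\to0$.*

*Proof.* We first show that $r_\theta(d,\alpha)$ is at most the remainder $g(\alpha)$ in either Theorem 3.1 or Theorem 4.1. We use the unbalanced union bound of Wang and Ramdas (2024). Apply the chosen theorem at level $\alpha(1-1/n)$, and apply Theorem 3.1 to $\operatorname{diag}(X_i,I-X_i)$ at level $\alpha/n$. The latter gives $\|S\|^2=O((W+\log n)\log n)$, with constants depending only on $d$ and $\alpha$. By (5) and $\|\overline V_n\|\le1$,
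$$\sqrt W\le\sqrt{n\|\overline V_n\|}+O(n^{-1/2}\log n).$$
The change of level alters the variance term by $O(\sqrt W/n)=O(n^{-1/2})$, and $g$ is continuous. Hence (3) holds for every $r>g(\alpha)$ once $n$ is large.

(a) Only the lower bound remains. For $0<r'<\ell$, let $X_i$ be $0$ with probability $r'/n$ and $I$ otherwise. With probability tending to $e^{-r'}>\alpha$, all observations equal $I$. Then $\overline V_n=0$ and the error is $r'/n$.

(b) Pass to a subsequence on which $(\log L)/(2\ell)\to\gamma\in[0,\infty]$. The lower bound is Proposition 5.2 if $\theta+\gamma<3$, and follows from (a) otherwise. If $\gamma=0$, the upper bound follows from (a). If $\gamma>0$, take any $\theta'\in[\theta,3]$ and $\delta\in(0,1]$ with $\theta'-\theta+\delta<\gamma$. Then $\alpha^{\theta-\theta'-\delta}=O(\sqrt L)$, so Theorem 4.1 gives $r_\theta\le(c(\theta')+o(1))\sqrt{L\ell}$. Let $\theta'$ tend to $\min(\theta+\gamma,3)$.

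(c) The upper bound is Theorem 4.1 with $\theta'=3$. For $\theta<3$, fix $0<\gamma<3-\theta$ and choose $\log d\sim\alpha^{-2\gamma}$. Part (b) gives $r_\theta\ge\alpha^{-\gamma}$ for small $\alpha$. For $\theta=3$, use (a). ∎

Proposition 5.2 also holds for the Bessel-corrected variance, because $n/(n-1)\to1$. It holds for the paired estimator $V_n^*=\frac1n\sum_{i\le n/2}(X_{2i-1}-X_{2i})^2$ as well. Indeed, $nV_n^*=(N/4)I$ unless some pair contains two present observations, which has probability $O(1/n)$.

## 6 Comparisons

### 6.1 Earlier EB Inequalities and Techniques

The coefficient of $1/n$ in Wang and Ramdas (2024, Theorem 3.1) exceeds $2.6\log(d/\alpha)$ and grows with $n$. Their bound for the classical sample variance has a worst-case remainder of order $n^{-3/4}$, up to logarithms, and they ask whether it can be improved. Theorem 5.3(a) gives a sharp bound for that estimator with remainder $O(1/n)$. We have not optimized the constant $8$, and their bounds can be numerically smaller when $d$ is small.

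The EB inequality of Kroshnin and Suvorikova (2024, Corollary 3.5) also has a boundedness term of order at least $\log(d/\alpha)/n$. Martinez-Taboada and Ramdas (2026) replace $d$ by an estimated intrinsic dimension in both terms. Their result improves the variance term for anisotropic data, which ours does not. For isotropic data, such as Example 5.1, their boundedness term retains $\log d$. For $d=1$, finer results are available (Ming et al., 2026).

Symmetrization and the matrix Khintchine inequality give $\mathbb E\Lambda\le2\,\mathbb E\sqrt{2W\log d}$; see Tropp (2016) for this line of argument. Together with Talagrand's inequality, this yields a dimension-free remainder if one accepts a larger constant multiplying the whole variance term. Our results concern the exact constant.

Several of our tools have precedents. The transportation method is presented in Boucheron et al. (2013, Chapter 8), and Ercan (2026) derives matrix concentration from entropy inequalities related to Lemma 2.1. The weights $\frac13,\frac23$ occur in Delyon (2009) and, for matrices, in Howard et al. (2020). Integrating a variance bound along a mixture path, as in Lemma 3.3, is the argument of Nishiyama and Sason (2020).

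### 6.2 Known Variance and Martingale Dependence

The improvement requires the *sample* variance, as the usual Poisson example shows. Fix $\alpha$, and let $X_i$ be diagonal with independent $\mathrm{Bernoulli}(L/n)$ entries. As $n\to\infty$, the diagonal sums become independent $\mathrm{Poisson}(L)$ variables. Their maximum is $(e+o(1))L$ in probability as $d\to\infty$, while $n\|V\|\le L$. So with $V$ in place of $\overline V_n$, (3) requires
$$r\ge(e-1-\sqrt2-o(1))\log d.$$

The improvement also requires independence. Let $\alpha<1/2$ and $p=n^{-1}\log(d/(2\alpha))$. Let the diagonal entries evolve independently. Each is $\mathrm{Bernoulli}(1-p)$ up to and including its first zero, and equals $1-p$ afterwards. The conditional mean is always $(1-p)I$, and $n\|\overline V_n\|\le1+np^2$. With limiting probability at least $1-e^{-2\alpha}>\alpha$, some entry equals $1$ throughout. Every weighted average then has error at least $p$. So under martingale dependence, (3) requires
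$$r\ge\log(d/(2\alpha))-\sqrt{2\log(d/\alpha^\theta)}.$$

## 7 Summary

For independent bounded matrices, the boundedness term of a sharp EB inequality can be much smaller than that of the oracle inequality it imitates. We determined its optimal coefficient up to $o(\sqrt{\log d\,\log(1/\alpha)})$ when $1\ll\log(1/\alpha)\ll\log d$. We also determined the power of $\alpha$ needed to make it dimension-free. Our main lower bound concerns the sample mean and radii of the form (3). It remains open whether other estimators can do better, what the best constant in the $\log(1/\alpha)$ term is, and whether our upper bounds extend to intrinsic dimension.

## Appendix A: Additional Proofs

### A.1 Proof of Lemma 2.2

Let $U_i=\|\sum_{j\ne i}B_j\|$, and let $x$ be a unit top eigenvector of $\sum_jB_j$. Then $0\le U-U_i\le x^{\mathsf T}B_ix\le1$ and $\sum_i(U-U_i)\le U$. Boucheron et al. (2000) prove the following for any such self-bounding function, with $\bar u=\mathbb EU$. The upper tail at $s\ge\bar u$ and the lower tail at $0\le s\le\bar u$ are each at most $\exp(-(s\log(s/\bar u)-s+\bar u))$.

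Applying $\log y\le y-1$ at $y=\sqrt{\bar u/s}$ gives $s\log(s/\bar u)-s+\bar u\ge(\sqrt s-\sqrt{\bar u})^2$. Thus $\mathbb P(\xi^2>t)\le2e^{-t}$, which is the first claim at $t=h$. For the second,
$$\mathbb E[\xi^2\mid\mathcal E]\le\int_0^\infty\min(1,2e^{-t}/\alpha)\,dt=\log(2e/\alpha)\le h.\qquad∎$$

### A.2 Proof of Theorem 3.1 When $A>6\sqrt h$ and $A>12\sqrt w$

For $b\in(0,\frac12]$, let $Y_i$ be $Z_i$ with its eigenvalues clipped to $[-b,b]$. Then $Z_i=Y_i+P_i-Q_i$, where $P_i=(Z_i-bI)_+$ and $Q_i=(-Z_i-bI)_+$. Put $U_b=\|\sum_iY_i^2\|/b^2$. We claim that, with probability at least $1-\alpha/2$,
$$\Lambda\le\frac{bL}6+3\sqrt{U_bW}+3h.\tag{9}$$

Suppose that the failure event $\mathcal E$ of (9) has probability above $\alpha/2$. Apply Lemma 3.3 to the $(\alpha/2)$-tilt $R=R_{\mathcal E}$ and these $Y_i$. By (6), $k\le h$ and $J+9k\le L+9h$. We have $(m+\Delta/3)^2+\Delta^2/18\ge m^2/3$ and $\sqrt{2JG}\le bJ/6+3G/b$. Hence
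$$\langle\Delta\rangle\le\frac{bJ}6+\frac{\langle\operatorname{tr}\rho_iY_i^2\rangle+2\langle\operatorname{tr}\sigma Y_i^2\rangle-|m|_R^2}b,\qquad\langle m\rangle\le\sum_i\mathbb Em_i+\frac{3bk}2+\frac{|m|_R^2}b.$$
Since $\mathbb EZ_i=0$, we have $\mathbb Em_i\le\mathbb E\operatorname{tr}\sigma Q_i$. Apply (7) with $f_i=-\operatorname{tr}\sigma Q_i$, and use $e^{-x}\le1-x/2$ on $[0,1]$. This gives
$$\sum_i\mathbb E\operatorname{tr}\sigma Q_i\le2k+2\langle\operatorname{tr}\sigma Q_i\rangle.$$
Now $\mu(R)\le\langle m\rangle+\langle\Delta\rangle+\langle\operatorname{tr}\rho_iP_i\rangle$, so
$$\mu(R)\le\frac{b(J+9k)}6+2k+\frac{\langle\operatorname{tr}\rho_i(Y_i^2+bP_i)\rangle+2\langle\operatorname{tr}\sigma(Y_i^2+bQ_i)\rangle}b.$$
The first two terms total at most $bL/6+3h$. Both $Y_i^2+bP_i$ and $Y_i^2+bQ_i$ are dominated by $Y_iZ_i=Y_i^2+b(P_i+Q_i)$. Cauchy–Schwarz gives $\|\sum_iY_iZ_i\|\le b\sqrt{U_bW}$. So the last term is at most $3\,\mathbb E[\sqrt{U_bW}\mid\mathcal E]$. This contradicts the definition of $\mathcal E$ and proves (9).

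We now choose $b$. The function $b\mapsto\mathbb EU_b$ is continuous, and $\mathbb EU_{1/2}\le4w<A^2/36$. If some $b\in(0,\frac12]$ has $\mathbb EU_b=A^2/36$, choose it. Otherwise choose $b$ so small that $bL/6\le h$. In both cases $\sqrt{\mathbb EU_b}\le A/6$. By Lemma 2.2, with probability at least $1-\alpha/3$ we have $|\sqrt{U_b}-\sqrt{\mathbb EU_b}|\le\sqrt h<A/6$, and hence $3\sqrt{U_b}\le A$.

For the second choice of $b$, (9) now gives $\Lambda\le A\sqrt W+4h$. For the first, use $L\le A^2/2$ and $\sqrt W\ge b\sqrt{U_b}$ to get
$$\frac{bL}6-(A-3\sqrt{U_b})\sqrt W\le\frac{bA^2}{12}-(A-3\sqrt{U_b})\,b\sqrt{U_b}=3b\Big(\sqrt{U_b}-\frac A6\Big)^2\le\frac{3h}2.$$
In both cases $\Lambda\le A\sqrt W+\frac92h$ with probability at least $1-\alpha$. ∎

### A.3 Proof of Theorem 4.1

Fix an integer $\kappa$ with $3\cdot2^{-\kappa}\le\delta/4$. Put $\Gamma=C\alpha^{\theta-\theta'-\delta/2}$, where $C\ge\kappa$ is large enough, depending only on $\delta$, that $\Gamma\ge3h$. We enlarge $C$ at the end. Constants in $O(\cdot)$ depend only on $\kappa$. Since $h\le C'_\delta\,\alpha^{-\delta/2}$ for some $C'_\delta$, it suffices to obtain the remainder $c(\theta')\sqrt{Lh}+O(\Gamma h)$.

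**Step 1: reduction.** If $L<\Gamma^2$, Theorem 3.1 suffices. So let $L\ge\Gamma^2$, which implies $\Gamma\le\sqrt L\le A\le2\sqrt L$. Apply Lemma 2.2, and apply Theorem 3.1 with $\theta=3$ at level $\alpha/6$. With probability at least $1-\alpha/2$,
$$|\sqrt W-\sqrt w|\le\sqrt h,\qquad\Lambda\le A\sqrt W+3h\sqrt{W/L}+16h.\tag{10}$$
If $w<\Gamma^2L$, this suffices too. So assume also that $w\ge\Gamma^2L$.

Suppose, for a contradiction, that $\Lambda>A\sqrt W+c(\theta')\sqrt{Lh}$ with probability above $\alpha$. Let $\mathcal E$ be the intersection of this event with (10). Then $R=R_{\mathcal E}$ is an $(\alpha/2)$-tilt. On $\mathcal E$,
$$\Lambda=A\sqrt w+O(h\sqrt w/\Gamma),\qquad W=w(1+O(1/A)).\tag{11}$$
Put $\bar w=\mathbb E[W\mid\mathcal E]$. By (4) and (10),
$$\mu(R)\ge A\sqrt{\bar w}+c(\theta')\sqrt{Lh}-h.\tag{12}$$

**Step 2: resampling cannot remove much entropy.** Form $X^t$ by redrawing each $X_i$ from its law, independently with probability $1-e^{-t}$. The pair $(X,X^t)$ is exchangeable. Let $R_t=\mathbb E[R(X^t)\mid X]$. For a random time $T\in[0,\kappa/A]$, let $R^T$ be the average of $R_t$ over the law of $T$. These are all $(\alpha/2)$-tilts with mean $\sigma$.

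Exchangeability and $\|\sum_i\mathbb EZ_i^2\|\le w$ give
$$\mu(R_t)=e^{-t}\mu(R),\qquad\max\Big\{v(R_t),\ \mathbb E\operatorname{tr}\Big(R_t\sum_iZ_i^2\Big)\Big\}\le e^{-t}\bar w+(1-e^{-t})w.\tag{13}$$
By (11)–(13),
$$v(R^T)\le\bar w(1+O(A^{-2})),\qquad\mu(R^T)\ge(1-\mathbb ET)A\sqrt{\bar w}+c(\theta')\sqrt{Lh}-O(h).$$
Apply Proposition 3.4 with $\theta'$ at level $\alpha/2$. Since $h/\sqrt w=O(1/A)$, it gives
$$\sqrt{\operatorname{Ent}R^T+(\theta'-1)\log(2/\alpha)}\ge(1-\mathbb ET)A/\sqrt2-O(1/A).$$
Define $\Phi(T)=\operatorname{Ent}R^T+A^2\,\mathbb ET$. Squaring gives $\Phi(T)\ge L+(\theta-\theta'+1)\ell-O(1)$. By Lemma 2.1, $\Phi(0)\le L+\log(2/\alpha)$. Therefore
$$\Phi(0)-\Phi(T)\le(\theta'-\theta)\ell+O(1).\tag{14}$$

**Step 3: adding a deterministic time.** We show that, whenever $t\ge0$ and $T+t\le\kappa/A$,
$$\Phi(T+t)\le\Phi(T)+O(1).\tag{15}$$
Write $F=R^{T+t}$, and let $\mathbb E_i$ integrate out $X_i$. The matrix $F$ is a polynomial in $e^{-t}$ with bounded coefficients, and $\partial_tF=\sum_i(\mathbb E_iF-F)$. It is supported on the range of $\sigma$ and dominates $(1-e^{-t})^n\sigma$. So $\operatorname{Ent}F$ is continuous for $t\ge0$ and differentiable for $t>0$. With $D_s(F,G)=D(F\|G)+D(G\|F)$ and $F_i=\mathbb E[F\mid X_i]$, joint convexity gives
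$$-\partial_t\operatorname{Ent}F=\sum_i\mathbb ED_s(F,\mathbb E_iF)\ge\sum_i\mathbb ED_s(F_i,\sigma).$$
For positive scalars, $(a-b)^2\le\frac{a+b}2(a-b)\log\frac ab$. Data processing in an eigenbasis of $Z_i$, followed by Cauchy–Schwarz, therefore gives
$$\big(\operatorname{tr}(F_i-\sigma)Z_i\big)^2\le D_s(F_i,\sigma)\cdot\tfrac12\operatorname{tr}(F_i+\sigma)Z_i^2.$$
Since $\mu(F)=\sum_i\mathbb E\operatorname{tr}(F_i-\sigma)Z_i$, Cauchy–Schwarz and (11)–(13) yield
$$-\partial_t\operatorname{Ent}F\ge\frac{\mu(F)^2}{\max(\bar w,w)}\ge A^2-O(A).$$
Integrating over a time of length at most $\kappa/A$ proves (15).

**Step 4: estimating the time.** Given $t\le\kappa/A$, let $Y$ be a real random variable with law $B\mapsto\mathbb E\operatorname{tr}(R_t1_B(S))$. Let $Z_i^t$ and $S^t$ be computed from $X^t$. By exchangeability, for every real $y$,
$$\mathbb E(Y-y)^2=\mathbb E\big[\|(S^t-yI)u\|_2^2\mid\mathcal E\big].$$
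Given $X$, the vector $S^tu$ is a sum of independent terms and has mean $e^{-t}\Lambda u$. Its total variance is at most
$$\sum_i\mathbb E\big[\|(Z_i^t-Z_i)u\|_2^2\mid X\big]\le t(W+w).$$
Take $y=(1-t)A\sqrt w$. By (11), $|e^{-t}\Lambda-y|=O(h\sqrt w/\Gamma)$ on $\mathcal E$. So $\widehat Y=\Gamma(A-Y/\sqrt w)$ satisfies
$$\mathbb E(\widehat Y-A\Gamma t)^2=O(h^2+\Gamma^2t)=O(h^2+A\Gamma t).\tag{16}$$

**Step 5: adding random times.** For $1\le j\le\kappa$, put $\tau_j=\Gamma^{2^{j-\kappa}}$. Take independent times $T_j$ with $A\Gamma T_j$ uniform on $[0,\tau_j]$. Let $T_{(0)}=0$ and $T_{(j)}=T_1+\dots+T_j\le\kappa/A$. Let $\mathbb E_t$ denote averaging over $t$ with the law of $T_j$. Then
$$\mathbb E_t\Phi(T_{(j-1)}+t)-\Phi(T_{(j)})=\mathbb E_t\mathbb E\,D\big(R^{T_{(j-1)}+t}\,\big\|\,R^{T_{(j)}}\big).\tag{17}$$
Draw $Y$ as in Step 4 at time $T_{(j)}$. Apply data processing in an eigenbasis of $S$, and then discard $X$. This shows that (17) is at least the mutual information between $T_j$ and $Y$.

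For $i<j$ we have $\tau_i\le\sqrt{\tau_j}$. Hence (16) gives $\mathbb E(\widehat Y-A\Gamma T_j)^2=O(h^2\tau_j)$. The variable $A\Gamma T_j$ has differential entropy $\log\tau_j$. By the Gaussian maximum-entropy bound, its conditional entropy given $Y$ is at most $\frac12\log(h^2\tau_j)+O(1)$. So (17) is at least $\frac12\log\tau_j-\log h-O(1)$.

Combining this with (15) and summing over $j$ gives
$$\Phi(0)-\Phi(T_{(\kappa)})\ge(1-2^{-\kappa})\log\Gamma-\kappa\log h-O(1).$$
Our choice of $\kappa$ ensures that $(1-2^{-\kappa})\log\Gamma\ge\frac12\log C+(\theta'-\theta+\delta/4)\ell$. Comparison with (14) yields
$$\tfrac12\log C\le\kappa\log(\ell+\log6)-\delta\ell/4+O(1).$$
The right side is bounded over $\ell>0$ by a constant depending only on $\delta$. For large enough $C$, this is a contradiction. ∎
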